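# Coordinate Descent Rematch: The Exponent 2/3 on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Csiba and Richtárik compared complexity bounds for randomized coordinate descent (RCD) on the primal and the dual of L2-regularized empirical risk minimization. For dense data with $n$ examples and $d$ features, their bounds favor the primal when $d>n$ and the dual when $n>d$. We determine how far these bounds can be improved on Gaussian data when both methods optimize along the sampled coordinate, without acceleration.

Let $\kappa\ge1$ be the ratio of the smoothness of the losses to the regularization parameter. Consider convex losses with unimodal second derivative, such as the squared, logistic, Huber and squared hinge losses. In the worst case over such losses and over starting points, primal RCD needs
$$\kappa^{2/3}+\kappa\min\{1,d/n\}$$
passes through the data, up to logarithmic factors and with high probability. The previous bound was $\kappa$. For arbitrary smooth convex losses we prove the upper bound $\kappa^{2/3}+\kappa(d/n)^{1/3}$, again up to logarithms, which is tight when $n\ge d\kappa$.

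Measuring each method by its own objective, the comparison changes in both directions. For unimodal losses the methods tie, up to logarithms, when $4d\le n\le d\kappa^{1/3}$. When $d\ge4n$, the dual wins by a factor of order at least $\kappa$.

## 1 Introduction

RCD [3, 4] can train a linear predictor by updating either one feature weight or one dual variable [5] at a time. Csiba and Richtárik [1] (see also [2]) compared these options by multiplying iteration bounds by the cost of an iteration. For dense data with entries of unit size, they obtain about $\kappa$ passes for the primal method and $1+\kappa d/n$ passes for the dual method.

Both quantities are upper bounds. Moreover, the dual method of [1] maximizes exactly along its coordinate, whereas the primal method takes a fixed step. This restriction matters: if the losses vanish, the fixed step shrinks a coordinate by only a factor $1-\Theta(1/\kappa)$, while a line search sets it to zero. We ask what happens when the primal method is given a line search too.

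Line search cannot improve the dependence on the condition number for general smooth strongly convex functions, because quadratics are already hard. Gains are known for greedy selection on certain sparse problems [8], and variance-reduced methods can exploit losses that are flat near the optimum [9]. For ridge regression, the smallest singular value of the data is known to affect the comparison between the primal and the dual [6, 7]. That effect uses a lower bound on the curvature of the loss, which is unavailable here. We know of no earlier bound for unaccelerated primal RCD on random data that is sublinear in $\kappa$ uniformly over the losses. Accelerated methods attain $\sqrt\kappa$ by a different mechanism [10] and are outside our comparison.

### 1.1 Contributions

We prove two upper bounds for data satisfying a small-ball condition, one for unimodal losses and one for all smooth convex losses (Theorem 1). They hold from every starting point, even if the losses are chosen after the data.

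We then construct Huber regression problems that match the first bound up to logarithms on Gaussian data, under every serial sampling (Theorem 2). The construction works on every matrix satisfying a simple density condition. This settles the comparison on Gaussian data for unimodal losses (Theorem 4).

Finally, on every dense $\pm1$ matrix the primal bound of [1] remains tight in spite of the line search (Theorem 5). Thus the mean and variance of the entries, which determine the random-data comparison in [1], do not determine the true complexity.

## 2 The Primal and Dual Problems

Let $\mathbf X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$, with $n,d\ge2$. We minimize $P$ or maximize $D$, where
$$P(w)=\frac1n\sum_{j}\phi_j(\langle x_j,w\rangle)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac{\|\mathbf X\alpha\|^2}{2\lambda n^2}-\frac1n\sum_j\phi_j^*(-\alpha_j).$$
The losses $\phi_j$ are convex and $\beta$-smooth, and $\kappa:=\beta/\lambda\ge1$. After dividing $P$ by $\beta$, we may assume that $\beta=1$ and $\lambda=1/\kappa$.

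A loss is **unimodal** if $\phi''$ has a version with values in $[0,1]$ whose superlevel sets $\{\phi''>t\}$ are intervals. The four losses named in the abstract have this property, for any labels.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. We put
$$B:=\max\{1,\max_{i,j}|\mathbf X_{ij}|\},\qquad \Lambda:=\log(2ndB\kappa).$$

## 3 Primal and Dual RCD with Line Search

A *serial sampling* draws coordinates independently from a fixed distribution with positive probabilities. Define
$$\Delta_i(w):=P(w)-\min_tP(w+te_i).$$

**Algorithm 1 (primal RCD).** Sample $i\in[d]$ and minimize $P$ over coordinate $i$. Repeat.

**Algorithm 2 (dual RCD).** Sample $j\in[n]$ and maximize $D$ over coordinate $j$. Repeat.

As in [1], on dense data we charge $n$ for a primal iteration and $d$ for a dual iteration. A *pass* costs $nd$. When $\|\mathbf X\|_F^2\asymp nd$, the total complexities in [1] are
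$$T_P\asymp nd\,\kappa,\qquad T_D\asymp nd\,(1+\kappa d/n).$$

Our primal upper bounds need only a decrease of $\Delta_i/2$ in each step. Such a step is cheap to find. With $g=\nabla P(w)$, the optimal step length lies between $|g_i|/(2B^2)$ and $\kappa|g_i|$. By convexity, the best point of a doubling grid in this range gains at least $\Delta_i/2$, and it is found with $O(n\Lambda)$ loss evaluations.

Let $0<\epsilon\le1/2$. A method *reaches accuracy $\epsilon$* when the expected suboptimality of its own objective is at most $\epsilon$ times the initial value.

## 4 Iteration Complexity

### 4.1 Upper bounds for the primal method

We assume here that the columns are independent copies of a vector $x$ satisfying
$$\mathbb P(|\langle x,v\rangle|\le t)\le t\qquad\text{for all }\|v\|=1,\ t\ge0.\tag{1}$$
This holds for a standard Gaussian vector, and for any random vector plus independent standard Gaussian noise.

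**Theorem 1.** *Under (1), the following holds with probability at least $1-1/n$ over $\mathbf X$, simultaneously for all $\kappa\ge1$, all convex $1$-smooth losses and all starting points. Run primal RCD with uniform sampling, each step gaining at least $\Delta_i/2$. It reaches accuracy $\epsilon$ within*
$$C B^3\Lambda^4\,d\,\big(\kappa^{2/3}+\kappa\min\{1,(d/n)^{a}\}\big)\log(1/\epsilon)$$
*iterations, where $a=1$ if all losses are unimodal, and $a=1/3$ otherwise.*

The exponent is easy to see for quadratics. Suppose that a fraction $h\gg d/n$ of the losses have curvature one and the rest are linear. The curvature along a coordinate is then at most about $h$, and the curvature in every direction is at least about $\lambda+h^3$. The ratio $h/(\lambda+h^3)$ has maximum of order $\kappa^{2/3}$. The cubic estimate for the worst submatrix of a random matrix is known from the analysis of quantile Kaczmarz methods [11].

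For other losses this reasoning fails. The curvature that shortens a step may be confined to a tiny neighborhood of the iterate and provide no useful strong convexity. We instead bound the *number* of such steps. Monotonicity of the gradient limits the total curvature available along a trajectory, and the margins $\langle x_j,w^k\rangle$ spread out too quickly for that curvature to be reused often. To show that they spread, we adapt the pair-counting idea in Kaufman's proof of Marstrand's projection theorem [12].

### 4.2 A lower bound for the primal method

Call a column *regular* if $\|x_j\|^2\le4d$ and at least $0.9d$ of its entries have absolute value at least $0.01$. Call $\mathbf X$ regular if at least half of its columns are regular.

**Theorem 2.** *For every regular $\mathbf X$ and every $\kappa\ge1$, there are labels for the Huber loss with the following property. For every serial sampling there is a starting point from which Algorithm 1 needs at least*
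$$c\,d\,\big(\kappa^{2/3}+\kappa\min\{1,d/n\}\big)\log(1/\epsilon)$$
*iterations to reach accuracy $\epsilon$.*

The labels depend on the data, and the sampling may depend on the labels.

### 4.3 The dual method

The next result uses standard arguments (compare [6, 7, 13]). We include it to complete the comparison.

**Theorem 3.** *(i) For every $\mathbf X$ and all convex $1$-smooth losses, Algorithm 2 with probabilities proportional to $\|x_j\|^2+\lambda n$ reaches accuracy $\epsilon$ from any feasible point within*
$$\left\lceil\frac{\|\mathbf X\|_F^2+\lambda n^2}{\lambda_{\min}(\mathbf X^\top\mathbf X)+\lambda n}\log\frac1\epsilon\right\rceil$$
*iterations.*

*(ii) If $\mathbf X$ is regular and $n\ge4d$, then for the squared loss every serial sampling needs $c(n+\kappa d)\log(1/\epsilon)$ iterations from some starting point.*

## 5 The Rematch

Let $T_P^\star$ be the least total cost at which Algorithm 1, with some serial sampling, reaches accuracy $\epsilon$ for all unimodal losses and all starting points. Define $T_D^\star$ likewise for Algorithm 2.

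### 5.1 Gaussian data

**Theorem 4.** *Let $\mathbf X$ have independent standard Gaussian entries. With probability at least $1-C/n$, for all $\kappa\ge1$ and $\epsilon\le1/2$,*
$$T_P^\star=\tilde\Theta\big(nd\,\kappa^{2/3}+\min\{T_P,T_D\}\big)\log(1/\epsilon),\qquad T_D^\star\le C\,T_P^\star,$$
*where $\tilde\Theta$ hides powers of $\log(nd\kappa)$. Furthermore, $T_D^\star=\Theta(T_D\log(1/\epsilon))$ if $n\ge4d$, and $T_D^\star=O(nd\log(1/\epsilon))$ if $d\ge4n$.*

The table gives the resulting numbers of passes, without logarithms.

| Regime | Primal bound [1] | Dual bound [1] | Primal, worst case | Dual, worst case |
|---|---|---|---|---|
| $d\ge4n$ | $\kappa$ | $\kappa d/n$ | $\kappa$ | $O(1)$ |
| $4d\le n\le d\kappa^{1/3}$ | $\kappa$ | $\kappa d/n$ | $\kappa d/n$ | $\kappa d/n$ |
| $n\ge d\max\{4,\kappa^{1/3}\}$ | $\kappa$ | $1+\kappa d/n$ | $\kappa^{2/3}$ | $1+\kappa d/n$ |

For arbitrary smooth convex losses, Theorem 1 bounds the primal cost by $\tilde O(T_P^{2/3}T_D^{1/3})\log(1/\epsilon)$. By Theorem 2, this is tight up to logarithms when $n\ge d\kappa$.

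The experiments in [1] use columns of unit average norm and regularization $1/n$, which corresponds to $\kappa\asymp n/d$ in our scaling. On Gaussian data with this scaling and $n\gg d$, line search lowers the worst-case number of primal passes from $n/d$ to $(n/d)^{2/3}$, up to logarithms.

### 5.2 Binary data

Some anti-concentration assumption is necessary in Theorem 1.

**Theorem 5.** *For every $\mathbf X\in\{-1,1\}^{d\times n}$, every $\kappa\ge1$ and every serial sampling, there are Huber labels and a starting point for which Algorithm 1 needs at least $\frac18d\kappa\log(1/\epsilon)$ iterations.*

## 6 Conclusions and Extensions

On Gaussian data with unimodal losses, line search lets primal RCD attain the smaller of the two bounds in [1], down to a floor of $\kappa^{2/3}$ passes. It never gives the primal method more than a constant worst-case advantage over the dual.

For losses that are not unimodal, our bounds do not match when $d\ll n\ll d\kappa$. We leave this range open. We have also made no attempt to optimize the logarithmic factors.

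# APPENDIX

## Proof of Theorem 1

We need two lemmas. The first specifies the event on which the theorem holds.

Write $\pi(A)=\mathbb P(x\in A)$, and let $\hat\pi$ denote the fraction of examples with a given property. A *coordinate path* of length $N$ is a sequence $v^0,\dots,v^N$ in which consecutive points differ in at most one coordinate. Let $\mathcal A_N$ consist of the sets
$$\big\{x:\ \#\{(k,l)\in S\times T:\ |\langle x,v^k-v^l\rangle|\le t\}>s\big\},$$
over all such paths, all $S,T\subseteq\{0,\dots,N\}$ and all real $s,t$.

**Lemma 6.** *There is an absolute constant $C_0\ge2$ such that, with $\xi_N:=C_0N\log(n)/n$, the following holds with probability at least $1-1/n$:*
$$\hat\pi(A)\le2\pi(A)+\xi_N\qquad\text{for all }N\ge d,\ A\in\mathcal A_N.\tag{2}$$

*Proof.* For $N>n$ the claim is trivial, so let $d\le N\le n$. We count the traces of $\mathcal A_N$ on $2n$ points. There are at most $d^N4^{N+1}((N+1)^2+2)$ effective choices of the coordinate sequence, of $S,T$ and of $s$. Given these, the trace is determined by the signs of at most $4n(N+1)^2$ linear forms in the $N$ step lengths and $t$. Since $M$ linear forms in $k$ variables have at most $(2M+1)^k$ sign patterns, there are at most $\mathcal S=n^{CN}$ traces.

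The relative Vapnik–Chervonenkis inequality [14, Theorem 5.1] states that, for a class with at most $\mathcal S$ traces on any $2n$ points, with probability at least $1-\delta$ all its members satisfy
$$\hat\pi(A)-\pi(A)\le2\sqrt{\hat\pi(A)\log(4\mathcal S/\delta)/n}.$$
Hence $\hat\pi(A)\le2\pi(A)+4\log(4\mathcal S/\delta)/n$. Take $\delta=n^{-2}$ and a union bound over $N$. ∎

From now on, fix $\mathbf X$ satisfying (2). Since (2) is uniform, it applies to paths that depend on $\mathbf X$. Every slab centered at the origin belongs to $\mathcal A_d$, so
$$\hat\pi\{|\langle x_j,v\rangle|\le t\}\le2t+\xi_d\qquad(\|v\|=1).\tag{3}$$

Let $\nu_j$ be the measure $\phi_j''(s)\,ds$. Its density is at most one. The second lemma bounds the number of points that have small gradient, well separated objective values and substantial curvature nearby.

**Lemma 7.** *There is an absolute constant $C_1\ge4$ with the following property. Let $w_1,\dots,w_m$ be a subsequence of a coordinate path of length $N\ge d$. Let $\zeta\le1/2$, with $\zeta\ge\xi_d$ if all losses are unimodal and $\zeta\ge\xi_N$ otherwise. Given $G\ge\gamma>0$ and $r>0$, put*
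$$\rho=Br,\qquad H=BG/\gamma,\qquad z_{jk}=\langle x_j,w_k\rangle,\qquad I_{jk}=[z_{jk}-\rho,z_{jk}+\rho].$$
*Assume that*

- *(a) $\|\nabla P(w_k)\|\le G$ for all $k$;*
- *(b) $P(w_k)-P(w_{k+1})\ge\gamma r/8$ for all $k<m$;*
- *(c) $\frac1n\sum_j\nu_j(I_{jk})\ge\gamma/(4B)$ for all $k$;*
- *(d) $\gamma\ge C_1\zeta B^2r\log n$.*

*Then $m\le H^2\log(2m)/\zeta^2$.*

*Proof.* Suppose that $m>H^2\log(2m)/\zeta^2$. Since $H\ge1$, this gives $m\ge3$, $\zeta m\ge2$ and $\zeta^2m\ge H$. Note also that $\zeta\ge1/n$.

**Step 1: separation.** By convexity, (a) and (b), we have $\|w_k-w_l\|\ge|k-l|\gamma r/(8G)$. Thus, for every $k$,
$$\sum_{l\ne k}\frac{\rho}{\|w_k-w_l\|}\le CH\log(2m)\le\frac{C\zeta^2m}{H}.\tag{4}$$

**Step 2: the available curvature.** Define
$$R=\frac1{m^2}\sum_{k,l}\|w_k-w_l\|,\qquad\theta_j=\frac1{m^2R}\sum_{k,l}|z_{jk}-z_{jl}|,\qquad\bar\theta_j=\min\{1,\theta_j\},$$
$$q_j(s)=\frac1m\min\big\{\#\{k:z_{jk}<s\},\ \#\{k:z_{jk}>s\}\big\}.$$
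The number $\theta_j$ is a weighted average of $|\langle x_j,v\rangle|$ over unit vectors $v$, with weights independent of $j$. If $\theta_j\le t$, at least half of the weight lies on vectors with $|\langle x_j,v\rangle|\le2t$. By (3),
$$\hat\pi\{\theta_j\le t\}\le8t+2\xi_d\qquad(t>0).\tag{5}$$

Let $Z,Z'$ be independent uniform draws from the list $z_{j1},\dots,z_{jm}$. For every $s$,
$$\begin{aligned}\mathbb E\big[|Z-Z'|\,\mathbf 1\{s\text{ strictly between }Z,Z'\}\big]&=2\mathbb P(Z<s)\,\mathbb E(Z-s)_++2\mathbb P(Z>s)\,\mathbb E(s-Z)_+\\&\ge2q_j(s)\,\mathbb E|Z-s|\ \ge\ q_j(s)\,\theta_jR.\end{aligned}$$
The integral of the left side against $\nu_j$ is $\mathbb E[(\phi_j'(Z)-\phi_j'(Z'))(Z-Z')]$. Its average over $j$ is at most
$$\frac1{m^2}\sum_{k,l}\langle\nabla P(w_k)-\nabla P(w_l),w_k-w_l\rangle\le2GR.$$
Therefore
$$\frac1n\sum_j\theta_j\int q_j\,d\nu_j\le2G.\tag{6}$$

**Step 3: reduction.** We will find numbers $\delta_j\ge0$ such that
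$$\frac1m\sum_k\nu_j(I_{jk})\le2\rho\delta_j+\frac{\theta_j}{32H}\int q_j\,d\nu_j,\tag{7}$$
$$\frac1n\sum_j\delta_j\le C'\zeta\log n,\tag{8}$$
where $C'$ is absolute and independent of $C_1$. Take $C_1\ge16C'$. Averaging (7) over $j$ and using (c), (d) and (6) gives
$$\frac\gamma{4B}\le\frac\gamma{8B}+\frac\gamma{16B},$$
a contradiction. It remains to construct the $\delta_j$.

**Step 4: unimodal losses.** Let $Q_j(\ell)$ be the largest fraction of the margins $z_{j1},\dots,z_{jm}$ contained in a closed interval of length $\ell$. Set
$$\ell_j=512H\rho/\bar\theta_j,\qquad\delta_j=4Q_j(\ell_j),$$
with $Q_j(\infty)=1$. Since $\phi_j''=\int_0^1\mathbf 1\{\phi_j''>t\}\,dt$, it suffices to prove (7) with $\nu_j$ replaced by Lebesgue measure on an interval $U$.

Suppose that $U$ meets exactly $M$ of the intervals $I_{jk}$. The left side of (7) is at most $2\rho M/m$, so we may assume that $M>\delta_jm$. Order the corresponding margins as $y_1\le\dots\le y_M$, and let $V=[y_t,y_{M+1-t}]$ with $t=\lceil M/4\rceil$.

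The interval $V$ contains at least $M/2>Q_j(\ell_j)m$ margins, so $|V|>\ell_j\ge4\rho$. Its endpoints are within $\rho$ of $U$, so $|U\cap V|\ge|V|-2\rho\ge\ell_j/2$. In its interior, $q_j\ge M/(4m)$. Hence
$$\frac{\theta_j}{32H}\int_Uq_j\ge\frac{\theta_j}{32H}\cdot\frac M{4m}\cdot\frac{\ell_j}2\ge\frac{2\rho M}m,$$
which proves (7).

For (8), fix $\eta\in[\zeta,1]$ and let $\ell=512H\rho\eta/\zeta$. Draw $b=\lceil8/\eta\rceil$ indices independently and uniformly from $[m]$, and let $T$ be the resulting set. Define
$$A_T=\{x:\ |\langle x,w_k-w_l\rangle|\le\ell\text{ for some distinct }k,l\in T\}.$$
Any $b$ points lie on a coordinate path of length $bd$, so $A_T\in\mathcal A_{bd}$ (take $S=T$ and $s=|T|$). By (1) and (4),
$$\mathbb E_T\,\pi(A_T)\le\frac{b^2}{m^2}\sum_{k\ne l}\frac\ell{\|w_k-w_l\|}\le\frac{C\zeta}\eta.$$

If $Q_j(\ell)\ge\eta$, some interval of length $\ell$ contains at least $\eta m\ge2$ margins. Split their indices into two groups of size at least $\eta m/3$. The set $T$ meets both groups with probability at least $1-2e^{-8/3}>1/2$, and in that case $x_j\in A_T$. Thus (2) gives
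$$\hat\pi\{Q_j(\ell)\ge\eta\}\le2\,\mathbb E_T\,\hat\pi(A_T)\le\frac{C\zeta}\eta+2b\,\xi_d\le\frac{C\zeta}\eta.$$
If $\theta_j>\zeta/\eta$, then $\ell_j\le\ell$. Together with (5), this yields $\hat\pi\{Q_j(\ell_j)\ge\eta\}\le C\zeta/\eta$. Integrating over $\eta$, we obtain
$$\frac1n\sum_jQ_j(\ell_j)\le\zeta+C\zeta\log(1/\zeta),$$
which proves (8).

**Step 5: arbitrary losses.** Put $\eta=\zeta/(64H)$ and
$$q_{jk}=\frac1m\min\big\{\#\{l:z_{jl}\le z_{jk}\},\ \#\{l:z_{jl}\ge z_{jk}\}\big\}.$$
Call $(j,k)$ *peripheral* if $\bar\theta_jq_{jk}<\zeta$. Call it *crowded* if more than $\eta m$ indices $l$ satisfy $|z_{jl}-z_{jk}|\le2\rho$. Call it *good* if it is neither. Let $\delta_j$ be the fraction of indices $k$ for which $(j,k)$ is not good. These indices contribute at most $2\rho\delta_j$ to the left side of (7).

If $(j,k)$ is good and $s\in I_{jk}$, then $q_j(s)\ge q_{jk}-\eta\ge q_{jk}/2$, so $\theta_jq_j(s)\ge\zeta/2$. Moreover, $s$ lies in at most $\eta m$ of the intervals $I_{jl}$. Consequently, for every $s$,
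$$\frac1m\sum_{k:\,(j,k)\text{ good}}\mathbf 1_{I_{jk}}(s)\le\frac{2\eta}\zeta\,\theta_jq_j(s)=\frac{\theta_jq_j(s)}{32H}.$$
Integrating against $\nu_j$ proves (7).

For fixed $j$, at most $2tm$ indices satisfy $q_{jk}<t$. By (5), the fraction of peripheral pairs is therefore at most
$$2\zeta+\frac1n\sum_j\min\{1,2\zeta/\theta_j\}\le3\zeta+\int_\zeta^1\Big(\frac{16\zeta}t+2\xi_d\Big)dt\le C\zeta\log n.$$
For fixed $k$, the pair $(j,k)$ is crowded exactly when $x_j$ belongs to a certain set $A_k\in\mathcal A_N$. By (1), (4) and Markov's inequality,
$$\pi(A_k)\le\frac{1+C\zeta^2m/H}{\eta m}\le C\zeta.$$
Since $\xi_N\le\zeta$, (2) gives $\hat\pi(A_k)\le C\zeta$. This proves (8). ∎

We now prove the theorem. Write $E_k=P(w^k)-\min P$, and let $g$ be the gradient at the current iterate. Smoothness and strong convexity give
$$\frac{g_i^2}{4B^2}\le\Delta_i\le\frac{g_i^2}{2\lambda},\qquad2\lambda E_k\le\|g\|^2\le4dB^2E_k.\tag{9}$$
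In particular, $O(B^2d\kappa\log(1/\epsilon))$ iterations always suffice. We call this the basic bound.

For a large absolute constant $C_2$, set
$$\zeta=\begin{cases}\lambda^{1/3}+\xi_d&\text{for unimodal losses},\\ \lambda^{1/3}+(2C_0C_2B^2\Lambda^5d/n)^{1/3}&\text{otherwise},\end{cases}$$
$$N=\lceil C_2dB^2\Lambda^4/\zeta^2\rceil,\qquad h=8C_1B^2\Lambda\zeta.$$
We claim that $O((N+dh\kappa)\log(1/\epsilon))$ iterations suffice. Substituting these values, and taking the minimum with the basic bound, gives the theorem.

If $\zeta>1/2$, the claim follows from the basic bound. Otherwise $\zeta$ meets the requirement of Lemma 7, and $h\ge32\lambda$. Assume that $E_0>0$, and let $\tau$ be the minimum of $N$ and the first time at which $E_k\le E_0/2$. Call coordinate $i$ *stiff* at the current iterate if
$$g_i^2\ge\frac{\|g\|^2}{4d}\qquad\text{and}\qquad\Delta_i\le\frac{g_i^2}h.$$

**Stiff steps are rare.** We show that every run, with sampled coordinates $i_k$, satisfies
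$$\sum_{k<\tau:\ i_k\text{ stiff}}\frac{(\nabla_{i_k}P(w^k))^2}{\|\nabla P(w^k)\|^2}\le\frac N{16d}.\tag{10}$$
For a step in this sum, put $i=i_k$ and $r_*=2\Delta_i/|g_i|$. Choose powers of two $G,\gamma,r$ such that
$$G/2<\|g\|\le G,\qquad\gamma\le|g_i|<2\gamma,\qquad r/2<r_*\le r.$$
By (9), stiffness and $E_0/2<E_k\le E_0$, only $O(\Lambda^3)$ triples occur. Fix one, and apply Lemma 7 to the starting points of the corresponding steps.

Condition (a) is immediate. Each of these steps gains at least $\Delta_i/2\ge\gamma r/8$, and $P$ never increases, which gives (b). Also $\gamma/r\ge g_i^2/(8\Delta_i)\ge h/8$, which gives (d) and $\lambda r\le\gamma/4$.

For (c), let $\psi(t)=P(w-t\,\mathrm{sign}(g_i)e_i)$, where $w$ is the current iterate. Convexity gives $-r_*\psi'(r_*)\le\psi(0)-\psi(r_*)\le\Delta_i$. Thus $\psi'(r)\ge-|g_i|/2$, whereas $\psi'(0)=-|g_i|$. It follows that
$$\frac\gamma2\le\psi'(r)-\psi'(0)\le\lambda r+\frac Bn\sum_j\nu_j\big([\langle x_j,w\rangle-Br,\ \langle x_j,w\rangle+Br]\big),$$
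which implies (c).

Each step with this triple contributes at most $16\gamma^2/G^2$ to (10). By Lemma 7, the whole sum is at most $C\Lambda^3B^2\log(2N)/\zeta^2$. Since $\log(2N)\le\log C_2+C\Lambda$, inequality (10) holds once $C_2$ is large enough.

**Progress over $N$ steps.** Call a time $k<\tau$ *slow* if the stiff coordinates carry at least half of $\|g\|^2$. At a slow time, the conditional expectation of the contribution to (10) is at least $1/(2d)$. So the expected number of slow times is at most $N/8$.

At any other time $k<\tau$, the coordinates with $\Delta_i>g_i^2/h$ carry at least a quarter of $\|g\|^2$, because those with $g_i^2<\|g\|^2/(4d)$ carry at most a quarter. The conditional expected decrease is then at least
$$\frac{\|g\|^2}{8dh}\ge\frac{\lambda E_0}{8dh}.$$

If $\mathbb P(\tau<N)\ge1/2$, then $\mathbb E[E_N]\le\frac34E_0$. Otherwise $\mathbb E[\tau]\ge N/2$, and in expectation at least $3N/8$ times before $\tau$ are not slow. In both cases,
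$$\mathbb E[E_N]\le\Big(1-\min\Big\{\frac14,\frac{N\lambda}{32dh}\Big\}\Big)E_0.$$
Applying this to consecutive blocks of $N$ iterations proves the claim. ∎

## Proof of Theorem 2

The following lemma uses the usual analysis of the mean iterate; see [15].

**Lemma 8.** *Apply exact coordinate minimization with probabilities $p_i$ to $\frac12w^\top\mathbf Mw$, where $\mathbf M\succ0$ has order at least two. There are starting points arbitrarily close to $0$ from which accuracy $\epsilon$ requires $\log(1/\epsilon)/(4\mu)$ iterations, where for every $u\ne0$,*
$$\frac1\mu\ \ge\ \frac{\sum_i\mathbf M_{ii}u_i^2/p_i}{u^\top\mathbf Mu}\ \ge\ \frac{\big(\sum_i\sqrt{\mathbf M_{ii}}\,|u_i|\big)^2}{u^\top\mathbf Mu}.\tag{11}$$

*Proof.* Let $\mathbf Q=\mathrm{Diag}(p_i/\mathbf M_{ii})$, and let $\mu=\min_u u^\top\mathbf Mu/u^\top\mathbf Q^{-1}u$ be the least eigenvalue of $\mathbf{QM}$. This definition and Cauchy–Schwarz give (11). Taking $u=e_i$ shows that $\mu\le\min_ip_i\le1/2$.

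If $w^0$ is a corresponding eigenvector, then $\mathbb E[w^k]=(1-\mu)^kw^0$. By Jensen's inequality, the expected relative error is at least $(1-\mu)^{2k}\ge e^{-4\mu k}$. ∎

**Choosing the labels.** The Huber function $\varphi(t)$ equals $t^2/2$ for $|t|\le1$ and $|t|-1/2$ otherwise. Let $\phi_j(t)=\varphi(t-y_j)$. Given a nonempty $J\subseteq[n]$, put
$$w^*=-\frac1{\lambda n}\sum_{j\notin J}x_j,\qquad y_j=\langle x_j,w^*\rangle-2\cdot\mathbf 1\{j\notin J\}.$$
Then $\nabla P(w^*)=0$, and near $w^*$ the function $P$ is quadratic with Hessian
$$\mathbf M=\lambda\mathbf I+\frac1n\sum_{j\in J}x_jx_j^\top.$$
Algorithm 1 stays in its initial sublevel set, so Lemma 8 applies near $w^*$. Since $\sqrt{\mathbf M_{ii}}\ge(n|J|)^{-1/2}\sum_{j\in J}|\mathbf X_{ij}|$, it gives
$$\frac1\mu\ge\frac{|J|}n\cdot\frac{\min_{j\in J}\|x_j\circ u\|_1^2}{u^\top\mathbf Mu},\tag{12}$$
where $\circ$ is the entrywise product. Let $\theta=\kappa^{-1/3}$. We choose $J$ and $u$ according to which term in the theorem is larger.

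**Case 1: $\theta\le\min\{1,d/n\}$.** Let $J$ index $\min\{\lceil n/2\rceil,\lfloor d/2\rfloor\}$ regular columns. Let $u$ be a vertex of the polytope
$$\{u:\ \|u\|_\infty\le1,\ \langle x_j,u\rangle=0\text{ for }j\in J\}.$$
At least $d/2$ entries of $u$ are $\pm1$, so $\|x_j\circ u\|_1\ge0.004d$ for $j\in J$. Also $u^\top\mathbf Mu\le\lambda d$. By (12), $1/\mu\ge c\,d\kappa\min\{1,d/n\}$.

**Case 2: $\theta>\min\{1,d/n\}$.** Here $\theta n>d\ge2$. Draw $u\sim N(0,\mathbf I)$ and fix a regular column $x_j$. The event $|\langle x_j,u\rangle|\le\theta\|x_j\|$ has probability at least $\theta/2$. Condition on any such value of $\langle x_j,u\rangle$.

The conditional mean of $\|u\|^2$ is at most $d$, so $\|u\|^2\le4d$ with probability at least $3/4$.

All but at most one of the $u_i$ have conditional variance at least $1/2$. Thus at least $\lceil0.9d\rceil-1\ge d/2$ indices have both this property and $|\mathbf X_{ij}|\ge0.01$. For each of them, $\mathbb P(|u_i|<0.1)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of them satisfy $|u_i|\ge0.1$.

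Hence, with unconditional probability at least $\theta/4$,
$$|\langle x_j,u\rangle|\le2\theta\sqrt d,\qquad\|x_j\circ u\|_1\ge d/4000,\qquad\|u\|^2\le4d.$$
By averaging, some $u$ satisfies these inequalities for at least $\theta n/8$ columns. Let $J$ index exactly $\lceil\theta n/8\rceil\le\theta n$ of them. Then $u^\top\mathbf Mu\le4\lambda d+4\theta^3d=8\lambda d$, and (12) gives $1/\mu\ge c\,d\theta/\lambda=c\,d\kappa^{2/3}$. ∎

## Proof of Theorem 3

Let $\mathbf M=(\mathbf X^\top\mathbf X+\lambda n\mathbf I)/(\lambda n^2)$. Each $\phi_j^*$ is $1$-strongly convex, so
$$F(\alpha):=-D(\alpha)=\tfrac12\alpha^\top\mathbf M\alpha+\sum_j\psi_j(\alpha_j)$$
with convex functions $\psi_j$.

(i) Put $\sigma=\lambda_{\min}(\mathbf M)$, $v=\alpha^*-\alpha$ and $s_j=\sigma/\mathbf M_{jj}\le1$. Moving coordinate $j$ by $s_jv_j$ decreases $F$ by at least
$$s_j\Big(-(\mathbf M\alpha)_jv_j+\psi_j(\alpha_j)-\psi_j(\alpha_j^*)-\frac\sigma2v_j^2\Big).$$
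The expressions in parentheses sum to
$$F(\alpha)-F(\alpha^*)+\tfrac12v^\top(\mathbf M-\sigma\mathbf I)v\ \ge\ F(\alpha)-F(\alpha^*).$$
Coordinate $j$ is sampled with probability $\mathbf M_{jj}/\operatorname{tr}\mathbf M$. Exact minimization therefore multiplies the expected error by at most $1-\sigma/\operatorname{tr}\mathbf M$, which gives the stated bound.

(ii) For $\phi_j(t)=t^2/2$ we have $\psi_j=0$. A vertex $u$ of $\ker\mathbf X\cap[-1,1]^n$ has at least $3n/4$ entries equal to $\pm1$. At least $n/4$ of these belong to regular columns, for which $\|x_j\|^2\ge cd$. Lemma 8 gives
$$\frac1\mu\ge\frac{c\,n^2(d+\lambda n)}{\lambda n^2}=c(n+\kappa d).\qquad∎$$

## Proof of Theorem 4

By Markov's inequality, a Gaussian column fails to be regular with probability at most $1/4+0.08<1/3$. By Hoeffding's inequality, $\mathbf X$ is regular with probability at least $1-e^{-n/18}$. Gaussian tail bounds and Chebyshev's inequality give $B^2\le6\log(nd)$ and $nd/2\le\|\mathbf X\|_F^2\le2nd$ with probability at least $1-C/n$.

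For $d\ge n$, the least singular value of $\mathbf X$ is at least $\sqrt d-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [16, Theorem II.13]. So if $d\ge4n$, then $\lambda_{\min}(\mathbf X^\top\mathbf X)\ge d/16$ with probability at least $1-e^{-d/32}$.

Work on the intersection of these events with that of Theorem 1. Theorems 1 and 2 give the formula for $T_P^\star$, and its lower bound loses no logarithmic factor. Theorem 3(i) gives
$$T_D^\star\le\begin{cases}Cnd\log(1/\epsilon)&\text{if }d\ge4n,\\ Cnd\,(1+\kappa d/n)\log(1/\epsilon)&\text{otherwise}.\end{cases}$$
In both cases, Theorem 2 implies $T_D^\star\le CT_P^\star$. Theorem 3(ii) supplies the matching dual lower bound for $n\ge4d$. ∎

## Proof of Theorem 5

Let $i,i'$ be the two least likely coordinates. Then $p_i+p_{i'}\le2/d$, and so $1/p_i+1/p_{i'}\ge2d$. For some sign $s$, the set $J=\{j:\mathbf X_{ij}=s\mathbf X_{i'j}\}$ has at least $n/2$ elements.

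Choose the Huber labels for $J$ as in the proof of Theorem 2, and let $u=e_i-se_{i'}$. Then $u^\top\mathbf Mu=2\lambda$ and $\mathbf M_{ii},\mathbf M_{i'i'}\ge1/2$. The first inequality in (11) gives $1/\mu\ge d\kappa/2$, and Lemma 8 completes the proof. ∎
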